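# Counting the Searches of the Parti-Game Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many minimax searches the parti-game algorithm can perform for a point agent that moves along straight lines. Suppose that the free space is a face-connected part of a grid of $N$ cubes, obtained by repeatedly halving the initial cells, and that there is no resolution limit. Then the worst case is $2^{\Theta(N)}$ searches. A straight corridor attains this bound for all action costs and all choices of split axes. In $d$ dimensions, with initial cells slightly taller than wide, the number of searches can be doubly exponential in $d$. Off the grid, one quadrilateral obstacle can make it infinite. For agents that can retrace their moves, we give a version of the algorithm that succeeds whenever there is a path of positive clearance. Its number of searches is worst-case optimal up to a factor that depends only on $d$.

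## 1 Introduction

The parti-game algorithm [1] moves an agent through an unknown continuous terrain by planning on a discretization that it refines along the way. Likhachev and Koenig [2] speed it up by making each minimax search cheaper. The other factor in its run time is the number of searches, which averages 29,885 in their experiments. We ask how large this factor can be. The usual view is that the algorithm makes "no unnecessary distinctions" [3]. Al-Ansari and Williams [4], however, observed excessive refinement along walls in experiments and proposed splitting only the largest losing cells. We know of no worst-case analysis of either version.

An observation in [2] suggests where to look. About half of the refinements occur when only the cell of the agent is unsolvable. We show that refinements of this kind can continue forever. Refinements of the other kind can make the algorithm exponential even when it succeeds, because they split the walls behind the agent again and again. No improvement of the search method can remove either problem. We then show that a different response to unsolvable cells removes both.

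## 2 Parti-Game Algorithm

### 2.1 Notation

The terrain is a box $T\subset\mathbb R^d$, $d\ge2$, tiled by $n_0$ congruent cubes, the initial cells. The free space $F\subseteq T$ is the closure of its interior and contains the start and goal coordinates. Cells are closed boxes, and $c(C)$ is the center of $C$. Two cells *touch* if they intersect and are *adjacent* if their intersection has dimension $d-1$. A cell is *accessible* if its interior meets $F$. The goal cell is an accessible cell that contains the goal coordinates.

A split halves a longest side of a cell. Ties are broken randomly in [2], and we allow arbitrary choices unless we say otherwise. A *node* is a present or former cell. Its *depth* is the number of splits that led to it from an initial cell. The *level-$j$ cubes* result from dividing each initial cell into $2^{dj}$ equal cubes. Each of them is either a node or a proper part of a cell of depth less than $dj$. Under a resolution limit $\varepsilon$, cubes of side $\varepsilon$ are not split. We write $\varepsilon=0$ if there is no limit.

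### 2.2 Algorithm

The agent has a position in $F$ and an accessible *current cell* $C$ that contains this position. There is an action $(C,D)$ for each adjacent cell $D$. It moves the agent along the segment to $c(D)$. Let $p$ be the last point of this segment in $C$.

- If the segment lies in $F$ up to some point beyond $p$, the agent stops at $p$. The outcome, which becomes the current cell, is an accessible cell that contains the points immediately beyond $p$.
- Otherwise the agent is *blocked*. It stops where the segment first leaves $F$, and the outcome is $C$.

The recorded outcomes of $(C,D)$ are $D$ and those observed so far. The *solvable* cells form the smallest set that contains the goal cell and every cell with an action whose recorded outcomes all belong to the set. These are the cells of finite minimax goal distance. The *status* of a cell is whether it is solvable. A *border cell* is one adjacent to a cell of the opposite status. A cell is *fresh* if no action has been executed in it since its creation. A fresh cell adjacent to a solvable cell is solvable.

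While its cell is solvable, the agent follows a plan that is guaranteed to reach the goal cell under the recorded outcomes. We allow any such plan, so our results do not depend on action costs. When its cell is unsolvable, a *refinement* splits all border cells. Actions and outcomes that name a removed cell are deleted, and new actions have only their intended outcomes. If the current cell is split, the new one is an accessible cell containing the agent, and a half of the old one whenever possible.

One search is performed initially, one after each new outcome, and one after each refinement. The pseudocode of [2] gives up if one refinement leaves the current cell unsolvable. We let the algorithm continue until no border cell can be split.

## 3 Termination on Grid Terrains

Cells of different sizes cause nondeterminism even without obstacles [2, Figure 2]. We first show that this alone never makes a cell unsolvable.

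**Lemma 1** *Let $R$ be a node, or a box that is the union of two nodes. Suppose that $R\cap F$ is a box containing the center of every accessible cell of $R$. Then all accessible cells of $R$ have the same status.*

*Proof.* We use induction on the number of cells in $R$. If there are several, write $R=B\cup B'$ for two nodes with a common face in a hyperplane $H$. The claim holds for $B$ and $B'$, so we may assume that both contain accessible cells. The interior of the box $K=R\cap F$ then meets $H$. By symmetry, it suffices to assume that the accessible cells of $B$ are solvable and to find one solvable accessible cell in $B'$.

Choose an accessible cell $D$ of $B$ with a face in $H$. The projection $q$ of $c(D)$ onto $H$ lies in $K$, so some accessible cell $C$ of $B'$ contains $q$. Since $q$ is the center of a face of $D$, the cells $C$ and $D$ are adjacent.

The segment from any point of $C\cap F$ to $c(D)$ lies in $K$ and is therefore not blocked. Both of its ends project into the face $C\cap H$, so it stays in $C$ until it crosses $H$. Its later points lie in the interior of $B$. Thus every recorded outcome of $(C,D)$ is an accessible cell of $B$, and $C$ is solvable. ∎

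**Lemma 2** *Consider a face-connected set of level-$J$ cubes contained in $F$. If it overlaps the interiors of two cells of different status, then some border cell has depth less than $dJ$.*

*Proof.* Each cube is a node or lies within one cell. By Lemma 1, the cells that overlap it have a common status. Two adjacent cubes of the set must differ in this status. By Lemma 1 again, they are not both nodes. One of them therefore lies in a cell of depth less than $dJ$, and this cell is adjacent to a cell that overlaps the other cube. ∎

**Theorem 1** *Let $F$ be a face-connected union of level-$J$ cubes whose side is at least $\varepsilon$, and let $N=n_02^{dJ}$. The parti-game algorithm reaches the goal cell with at most $N-n_0$ refinements, $2^N$ cells and $2^{O(N)}$ searches.*

*Proof.* Apply Lemma 2 to the current cell and the goal cell. It shows that the algorithm never gives up and that each refinement splits a cell of depth less than $dJ$. At most $N-n_0$ such splits are possible. A refinement at most doubles the number of cells, which thus stays at most $n_02^{N-n_0}\le2^N$. Between refinements, at most $8^N$ outcomes can be recorded. Between searches, the agent executes finitely many actions. ∎

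## 4 Lower Bounds

### 4.1 Terrains with Low Ceilings

Let $z$ denote height. In Sections 4.1–4.3, the free space consists of the points with $0\le z\le1/4$ above a floor plan made of unit cubes of dimension $d-1$. The terrain has two layers of initial cells, of side at least one, and $\varepsilon\le1/4$. The start and goal have height $1/8$. Theorem 1 applies to all of our examples, so the agent reaches the goal cell.

A *floor cell* is an accessible cell that meets $z=0$. Inaccessible cells are fresh and are connected to each other through the top of the terrain. We therefore have the following fact.

**(∗)** *While the goal cell has height at least one, all inaccessible cells are solvable, and so are all fresh floor cells of height at least $1/2$.*

The next lemma says when the agent cannot cross a cell.

**Lemma 3** *Let a floor cell span $0\le x\le\ell$ in a horizontal coordinate $x$. Suppose that the centers of all adjacent cells satisfy $x\le\kappa z$, where $0<\kappa\le4\ell$. An action that starts in this cell with $x<\kappa z$ ends with $x<\kappa z$, and hence with $x<\ell$. An agent at $x=0$ satisfies $x<\kappa z$.*

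*Proof.* The new position is a convex combination of the old position and a center, with positive weight on the former, and it has $z\le1/4$. The height of the agent is always positive since the start and all centers have positive height. ∎

A *pillar* is a node above the floor plan, with vertical extent $[0,1]$, that either is a cell or was split at $z=1/2$. The next lemma says that unsolvability extends backward along a row of pillars.

**Lemma 4** *Let $P_1,\dots,P_k$ be pillars and $P_{k+1}=B$ a floor cell of height at least one. Suppose that they have disjoint interiors and that each $(P_j\cup P_{j+1})\cap F$ is a box. Consider a refinement at which the current cell is $B$ or lies in one of the pillars. If it splits none of the pillars that are cells, then all accessible cells in the pillars are unsolvable when it occurs.*

*Proof.* A pillar that is a cell is not a border cell, so it has the status of all adjacent cells. In any other pillar, the accessible cells lie in the lower half and have centers of height at most $1/4$. Lemma 1 applies to such a lower half and to the union of two consecutive ones. Hence all accessible cells in the pillars have the same status.

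Suppose that they are solvable. Then the current cell is $B$. If $P_k$ is a cell, $B$ is solvable too. Otherwise, take a floor cell $D$ of $P_k$ adjacent to $B$. Its center lies in $F$ and projects into the face of $B$. As in Lemma 1, all outcomes of $(B,D)$ are accessible cells of $P_k$, so $B$ is again solvable. But the current cell is unsolvable at a refinement. ∎

Let $P$ be a node that is a unit cube standing on the floor plan. A refinement *sweeps* $P$ if, when it occurs, the accessible cells of $P$ are unsolvable and all inaccessible cells are solvable.

**Lemma 5** *If $P$ is swept $r\ge1$ times, then it comes to contain at least*
$$\min\left(2^{\lfloor (r-1)/d\rfloor},\,1/\varepsilon\right)^{d-1}$$
*cells, and actions in $P$ cause at least as many searches.*

*Proof.* Call an accessible cell of $P$ a ceiling cell if it reaches height $1/4$. The cells above it are inaccessible, so every sweep splits it unless it is at the resolution limit. Its ancestors within $P$ were ceiling cells as well. Just before the last sweep, each ceiling cell is therefore at the limit or at least $r-1$ splits below $P$. The projections of these cells cover the base of $P$, which gives the count.

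Each of them is unsolvable and adjacent to a solvable cell. Its action toward that cell must thus have acquired an additional outcome, which caused a search. ∎

### 4.2 A Straight Corridor

Let $F=[0,n]\times[0,1/4]$, with start $(1/8,1/8)$ and goal $(n-1/8,1/8)$. When we apply Lemma 3, we measure $x$ from the left side of the cell in question.

**Theorem 2** *Let $n\ge64$ be a multiple of 16, and let $T=[0,n]\times[0,2]$ have unit initial cells. For all choices of plans and split axes, the numbers of cells and of searches are at least*
$$\frac n{16}\min\left(2^{n/8},\,1/\varepsilon\right).$$

*Proof.* Let $Q$ be the leftmost unsplit initial floor cell, and consider the period during which it is not the goal cell. Two invariants hold. The floor cells to the right of $Q$ are unsplit and fresh. The current cell lies to the left of $Q$, or it is $Q$ and $x<3z$.

Actions preserve the invariants by Lemma 3: the centers adjacent to $Q$ have $x<0$, or have $x<1<z$, or equal $(3/2,1/2)$. By (∗), the only floor cell to the right of $Q$ that a refinement can split is its neighbor. This happens exactly when $Q$ is unsolvable, and then $Q$ is split too. Refinements thus preserve the invariants as well.

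Call a refinement that splits $Q$ an *opening*. It is *double* if it also splits the right neighbor. There are at least $n/2$ openings. The halves of a unit floor square that is cut by a vertical line are *slats*. A slat is a *door* if it comes from the left square of a double opening.

Now consider the time between one opening and the next. Let $Q'$ be the rightmost floor square that the former split, so that $Q$ is its right neighbor. The agent begins to the left of $Q'$, because $Q'$ was solvable. Call the following cells *guards*: the slats of $Q'$, its lower half, and its lower right quarter.

We claim that, while a guard exists, the agent does not pass the leftmost guard $G$. Let $G$ have width $\ell\in\{1/2,1\}$. Its right neighbor is a slat or $Q$, whose center has $z=1/2$ and $x\le\ell+1/2\le2\ell$. The centers above $G$ have $z>1/2$ and $x<1$. Lemma 3 with $\kappa=4\ell$ shows that an agent that enters $G$ from the left cannot cross it. The floor cells to its right thus remain fresh and solvable. At a refinement there are three cases.

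- $G$ is solvable. The agent is to its left, and no floor cell to its right is split.
- $G$ is unsolvable and is the left slat. Both slats are split, and the agent is to the left of the new guard.
- $G$ is unsolvable and adjacent to $Q$. Both are split, in an opening that is not double.

This proves the claim. It also shows that the slats of $Q'$ are split no later than the next opening. Moreover, that opening can be double only after the lower right quarter of $Q'$ has been created and then split. Every double opening other than the first opening is therefore preceded by two refinements of its own that are not openings.

Let $m=n/16+1$, and count the refinements of the period after the $m$-th opening that split no door. The first $m$ openings create at most $2m$ doors. Each later double opening creates at most two doors and accounts for two additional refinements. The count is thus at least
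$$n/2-m-2m\ge n/4+1.$$

At each such refinement, let $B$ be the leftmost of $Q$ and the unsplit slats of $Q'$. The floor to the left of $B$ is tiled by pillars, and those that are cells are doors. By Lemma 4 and (∗), the refinement sweeps the first $m-1$ unit squares. We apply Lemma 5 to each of them. ∎

Here $N=32n$, so without a resolution limit the worst case in Theorem 1 is $2^{\Theta(N)}$. With a limit $\varepsilon\ge2^{-n/8}$, a sixteenth of the ceiling is refined all the way to the limit, although cells of side $1/4$ suffice.

A very coarse initial discretization does not avoid the problem. We show this for the *height-first* rule, under which a cube is always split by halving its height. This is what the algorithm does, with no change to its splitting rule, if the initial cells are slightly taller than wide and we rescale them to cubes.

**Theorem 3** *Let $n\ge32$ be a power of two, and let $T=[0,n]^2$ have four initial cells. Under the height-first rule, the numbers of cells and of searches are at least $\min(2^{n/16-2},1/\varepsilon)$.*

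*Proof.* Every cell is a square or twice as wide as it is high. Call a cell a *barrier* if it contains one of the squares $R_i=[2i-1,2i]\times[0,1]$. Let $B$ be the leftmost barrier and $\ell$ its width. Put $\kappa=4$ if $\ell=1$ and $\kappa=6$ otherwise. While $B$ lies in the left half of $T$, we maintain two invariants, both true initially.

1. The depths of the floor cells are nonincreasing from $B$ to the right, and those to the right of $B$ are fresh.
2. The current cell lies to the left of $B$, or it is $B$ and $x<\kappa z$.

For actions, we check the condition of Lemma 3. An upper neighbor of width $L$ has a center with $x\le\ell+L/2$ and $z\ge\ell/2+L/4$, so $x\le4z$. The right neighbor has some width $L\ge\ell$ and a center with $x=\ell+L/2$ and $z\ge L/4$, so $x\le6z$. If $\ell=1$, then either this center is $(3/2,1/2)$ or $L\ge2$. In both cases $x\le4z$.

For refinements, (∗) shows that, among the floor cells from $B$ on, only $B$ and its right neighbor can be split, and the neighbor only together with $B$. This preserves Invariant 1. Invariant 2 needs checking only if the agent is in $B$.

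- If $\ell=1$, the next barrier lies to the right of $B$.
- If $B$ is a $2\times1$ cell, its right half is the next barrier. An agent in that half has $x-1<6z-1<4z$.
- If $B$ is larger, its lower or left half is a barrier of width at least two. The agent is in that half since $x<3/2$ and $z\le1/4$.

Before the agent can reach the goal cell, the algorithm must thus split $R_i$, its parent and its grandparent for all $3\le i\le n/4$. A refinement splits at most two barriers, so this takes at least $3n/8-3$ refinements. At each of them, Invariant 1 implies that the left side of $B$ is at distance at least two from that of $T$.

The unit floor squares to the left of $B$ are pillars. Those that are cells are among the $n/4$ squares $[2i-2,2i-1]\times[0,1]$ in the left half, each of which is split at most once. By Lemma 4 and (∗), the first unit square is swept at least $n/8-3$ times. Lemma 5 completes the proof. ∎

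### 4.3 High-Dimensional Terrains

**Theorem 4** *For every $d\ge3$ there is a terrain as in Theorem 1, with $N\le56^d$, on which the numbers of cells and of searches under the height-first rule are at least*
$$\min\left(2^{\lfloor(2^d-4)/d\rfloor},\,1/\varepsilon\right)^{d-1}.$$
*Without a resolution limit, this is $2^{\Omega(2^d)}$.*

*Proof.* Let $T=[0,14]^{d-1}\times[0,2]$ have unit initial cells, and index its lower layer by $\{0,\dots,13\}^{d-1}$. Visit the corners $\{0,13\}^{d-1}$ in Gray code order along $L=2^{d-1}-1$ straight legs. The bases of the $13L+1$ cubes on this path form the floor plan. The start and goal lie above the centers of the first and last bases. We have $N=2\cdot14^{d-1}4^d\le56^d$.

Call a path cube *inner* if one of its indices lies in $\{2,\dots,11\}$. There are $10L$ inner cubes. A path cube has at most one index outside $\{0,13\}$. Consequently, an inner cube touches only its predecessor and successor on the path, and no path cube before it touches one after it. Its other neighbors in the lower layer, which we call side cubes, are adjacent to no other path cube.

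Let $B$ be the first unsplit inner cube, while there is one, and measure $x$ from the face it shares with its predecessor. As in Theorem 2, we maintain that all later path cubes are unsplit and fresh, and that the agent is in an earlier cube or in $B$ with $x<3z$.

The only new case in Lemma 3 is that of the side cubes. By (∗), a side cube of an unsplit inner cube is a border cell only if the inner cube is unsolvable, and then both are split. The side cubes of $B$ are therefore unsplit, and their centers have $x=z=1/2$. Also by (∗), a refinement splits no path cube after $B$ except possibly its successor, and that one only together with $B$.

Splitting all inner cubes thus takes at least $5L$ refinements. At most $3L+1$ of them split a path cube that is not inner and was unsplit until then. By Lemma 4, applied to the path cubes before $B$, each of the others sweeps the first cube. There are at least $2L-1=2^d-3$ of them, and Lemma 5 applies. ∎

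### 4.4 Refining Forever

We now turn to refinements at which only the current cell is unsolvable.

**Theorem 5** *There is a planar terrain with one quadrilateral obstacle, and a path from start to goal that keeps distance at least $1/8$ from it, such that the following holds for all choices of plans and split axes. Without a resolution limit, the algorithm refines forever, and only the current cell is ever unsolvable. With any limit, it gives up, and does so for all start coordinates in an open set that depends on the limit.*

*Proof.* Let $T=[0,2]\times[0,1]$ have two initial cells, and let $a=(1/3,25/48)$. The obstacle is the interior of the arrowhead with vertices
$$a,\quad a+(-\tfrac1{10},\tfrac1{200}),\quad a+(\tfrac1{10},0),\quad a+(-\tfrac1{10},-\tfrac1{200}).$$
The free directions at $a$ form the cone $\{(-u,v):|v|\le u/20\}$. The start is $a+(-1/4,1/224)$ and the goal is $(5/3,2/3)$. The required path goes up to height $3/4$, then right, then down.

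The first action must aim at $(3/2,1/2)$. It takes the agent through the cone to $a$, where it is blocked. We show by induction that the agent stays there and that its cell $C$ is split by every refinement, so that no cell is deeper than $C$. Neither coordinate of $a$ is dyadic, so $a$ lies in the interior of $C$.

Let an adjacent cell $D$ have height $h$. If $h=1$, its center lies to the right of $a$. Otherwise, the height of its center is an odd multiple of $h/2$ and differs from $25/48$ by at least $h/6$. For $h\ge1/8$ this follows from $h/2-1/48\ge h/6$. For smaller $h$, it holds because $(25/48)/(h/2)$ has fractional part $1/3$ or $2/3$. Both $C$ and $D$ have width at most $2h$, so the horizontal distance from $a$ to $c(D)$ is at most $3h$. The direction to $c(D)$ thus has absolute slope at least $1/18$ and lies outside the cone.

Every action is therefore blocked at once, and $C$ becomes unsolvable. All other cells are fresh and connected to the goal cell without passing through $C$, so they are solvable. Hence $C$ is split, which completes the induction. With a limit, $C$ remains a deepest cell, and the algorithm eventually gives up.

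For a fixed limit, the number of actions is bounded and there are finitely many possible centers, each outside the closed cone at $a$. Moving the start by a small $\eta$ makes the first action end within $O(\eta)$ of $a$. Each later action is then also blocked within $O(\eta)$ of $a$. For small enough $\eta$, the agent never leaves $C$. ∎

## 5 Reducing the Number of Searches

Figure 1 shows a version of the algorithm for agents that can reverse a move. It refines only if the *start cell*, a cell containing the start coordinates, is unsolvable too. If the start cell is solvable and the current cell is not, the agent backs up {05–06}. This prevents the behavior of Theorem 5.

A refinement splits a single cell, at least as large as every border cell {08–10}. This prevents the behavior of Theorems 2–4. The preference for large cells comes from [4], although we choose among the cells on both sides of the border. Line {09} is the usual balancing of quadtrees [5].

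```
procedure Main()
{01} search; while (the current cell is not the goal cell)
{02}   if (the current cell is solvable)
{03}     push the position onto a stack; execute the planned action;
{04}     if (its outcome is new) record it and search;
{05}   else if (the start cell is solvable)
{06}     pop a position and move straight back to it;
{07}   else
{08}     C = a border cell of minimum depth;
{09}     while (C touches a cell D of smaller depth) C = D;
{10}     split C and search;
```

Figure 1: Parti-game algorithm with retracing. A search determines the status of all cells. After {06}, the current cell is any accessible cell containing the agent. Whenever the stack is empty, it is the start cell.

A *level-$J$ channel* is a face-connected set of level-$J$ cubes in $F$ that includes all level-$J$ cubes containing the start or goal. If a path from start to goal has positive distance from the obstacles, then the cubes that meet it form a channel for large enough $J$. The *surface* is the boundary of $F$ relative to $T$. Let $b_j$ be the number of level-$j$ cubes that meet it.

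**Theorem 6** *Suppose that a level-$J$ channel exists and that its cubes have side at least $\varepsilon$. Without knowing $J$, the algorithm of Figure 1 reaches the goal cell with at most $n_02^{dJ}$ cells. The numbers of cells and of searches are*
$$O\Big(n_0+\sum_{j<J}b_j\Big),$$
*where the constant depends only on $d$.*

*Proof.* Apply Lemma 2 to the start cell and the goal cell. The cell chosen in {08} has depth less than $dJ$, and so does the cell split in {10}. This gives the first bound on the cells, and hence finitely many searches. Between searches, the agent backs up finitely often and then follows a plan until it observes a new outcome or reaches the goal cell. It therefore reaches the goal cell.

Let $s_j$ be the side of a level-$j$ cube. Suppose that {08} chooses a cell $C$ with depth in $[di,d(i+1))$. Let $D$ be an adjacent cell of the opposite status. It is at least as deep as $C$, so the level-$i$ cubes containing $C$ and $D$ are both nodes. They are equal or adjacent. Their union is not contained in $F$, by Lemma 1. Nor is it disjoint from $F$, since $C$ and $D$ would then be fresh and have the same status. It thus meets the surface, and every point of $C$ is within $2s_i$ of the surface in the maximum norm.

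Suppose that {10} then splits a cell with depth in $[dj,d(j+1))$, where $j\le i$. The cells visited in {09} have distinct depths, so their diameters sum to at most $2ds_j$. The split cell therefore lies within $(2d+2)s_j$ of the surface. Only $O(b_j)$ level-$j$ cubes come that close, and each accounts for fewer than $2^d$ splits in this range of depths. There are thus $O(\sum_{j<J}b_j)$ splits.

Line {09} ensures that the depths of touching cells differ by at most one, so each cell touches $O(1)$ others. An outcome $C'$ of an action $(C,D)$ touches $C$. There are $O(n_0)$ possible triples $(C,D,C')$ initially, and each split creates $O(1)$ more. Each triple is recorded at most once, which bounds the searches. ∎

To state optimality, let $T=[0,1]^d$ have $2^d$ initial cells. Let $\delta$ be a power of $1/2$ and $8\le A\le1/\delta$. Let $\mathcal T(A,\delta)$ consist of the terrains that have a channel of cubes of side $\delta$ and whose surface meets at most $As^{1-d}$ grid cubes of each dyadic side $s\ge\delta$. The parameter $A$ plays the role of surface area. On this class, Theorem 6 gives $O(A\delta^{1-d})$ searches.

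In the parti-game algorithm and in Figure 1, every blocked move causes a search, since a plan never uses an action already known to be blocked. The following standard hidden-opening argument (compare [6]) shows that no refinement rule can do better.

**Theorem 7** *Consider any algorithm, possibly randomized, that learns about obstacles only when its straight moves are blocked and that reaches the goal cell on every terrain of $\mathcal T(A,\delta)$. On some terrain of this class, it is blocked $\Omega(A\delta^{1-d})$ times in expectation, where the constant depends only on $d$.*

*Proof.* Let $k=\lfloor A/8\rfloor$. For $1\le i\le k$, fill the slab $2i\delta\le x_1\le(2i+1)\delta$ with $M=\delta^{1-d}$ obstacle cubes of side $\delta$. In each slab, free one cube chosen independently and uniformly. Put the start and goal at the centers of the grid cubes in the corners $(0,\dots,0)$ and $(1,\dots,1)$. All slabs lie in $x_1<1/2$. The free cubes form a channel, and the surface meets at most $3ks^{1-d}$ cubes of side $s$. The terrain thus belongs to $\mathcal T(A,\delta)$.

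Fix the random choices of the algorithm and all holes except the $i$-th. Until an attempt to enter slab $i$ succeeds, the points of these attempts do not depend on its hole. Each point belongs to at most $2^{d-1}$ cubes of the slab. With probability at least $1/2$, the first $M/2^d$ attempts are therefore all blocked. Summing over the slabs gives an expectation of at least $kM/2^{d+1}$. ∎

## 6 Comparison

The table gives the numbers of cells on our examples when there is no resolution limit.

| Terrain | Parti-game algorithm | Figure 1 |
|---|---|---|
| Corridor of length $n$, unit initial cells | $2^{\Theta(n)}$ | $O(n)$ |
| Corridor of length $n$, four initial cells, height-first | $2^{\Omega(n)}$ | $O(n)$ |
| Winding corridor in $d$ dimensions, height-first | $2^{2^{\Theta(d)}}$ | at most $56^d$ |
| One quadrilateral obstacle | unbounded | $O(1)$ |

Guarantees in terms of clearance are known for other planners. Soft subdivision search [7] refines adaptively but tests cells against a known description of the obstacles. Brown Kramer and Sabalka [6] use only touch but work on a uniform grid of prescribed resolution and bound the travel distance. Bounding the size of a quadtree by a perimeter goes back to Hunter and Steiglitz [8]. Lemma 1 is what makes such a bound available to an algorithm that knows only the observed outcomes of its actions.

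We have not evaluated Figure 1 experimentally, and we make no claim that its travel distance is optimal. It also remains open whether, on some polygonal terrain, the original algorithm refines forever for a set of start coordinates of positive measure.
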